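# Recovering the Code Without the Encoder: Sharp Precision Thresholds for Blind Combinatorial Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In encoder blind combinatorial compressed sensing, a $k$-sparse code must be recovered from $y=Ax\in\mathbb R^m$ by a decoder which has not seen the sparse binary matrix $A$. Existing guarantees assume that the nonzeros of $x$ are dissociated, which costs about $k$ bits each, and they reach the code by way of the encoder. We ask how many bits are really needed, and whether the two tasks can be separated. For one measurement vector, random columns with $d\ge5$ ones and nonzeros drawn from $q$ levels, we find both thresholds. The columns in use become recoverable at
$$\ln q=\frac14\cdot\frac{\ln^2m}{\ln\ln m},$$
but the nonzero values become recoverable already at
$$\ln q=\frac{d-2}{(d-1)^2}\cdot\frac{\ln^2m}{\ln\ln m}.$$
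In between, every value can be recovered exactly although no decoder can recover the encoder. Both thresholds hold for every ratio $k/m$ below the XORSAT threshold, beyond which even a decoder that knows the encoder fails. In the expander regime a peeling algorithm attains both in quasi-polynomial time.

## 1 Introduction

Combinatorial compressed sensing recovers a sparse vector from its product with a sparse binary matrix [2, 3]. Murray and Tanner [1] showed that the decoder need not be given this matrix: their algorithm D-EBF learns the encoder and the codes together from many measurement vectors. Three features of their work motivate ours.

First, they assume that the nonzeros of each code are *dissociated*, meaning that all subset sums differ. For $k$ values in $\{1,\dots,q\}$ this forces $kq+1\ge2^k$. Second, they set aside the standard encoder with independent columns, because the ones in its densest rows are hard to identify. Third, they reason that peeling a code appears to require learning the encoder.

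These observations lead to one question. *How much precision does a blind decoder need in order to cope with the dense rows, and can it recover the code at a precision too low to reveal the encoder?*

Informally, the answer arises as follows. Put $L=\ln m/\ln\ln m$. Among the columns in use, about $m^{1-t}$ rows contain $tL$ ones. Once all lighter rows have been decoded, only about $m^{1-t}$ values remain to be placed. Picking out $tL$ of these takes $t(1-t)L\ln m$ nats, which is largest at $t=1/2$. The obstacle to learning the encoder is therefore not its densest rows but those of half that weight. To conceal a *value*, the equivalent of $d-1$ undecodable rows must meet at one column, and this happens only for $t\le1/(d-1)$.

The rest of this section gives the background, the model and the main result. Section 2 describes the decoding algorithm and Section 3 proves the main theorem. The lemmas are proved in the appendices.

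### 1.1 Expansion and the XORSAT threshold

Let $A$ be an $m\times k$ binary matrix with $d$ ones per column. Write $R_j$ for the set of columns with a one in row $j$, and $N(K)$ for the set of rows met by a set $K$ of columns. A *unique neighbour* of $K$ is a row meeting exactly one column of $K$. Counting ones shows that
$$K\text{ has at least }2|N(K)|-d|K|\text{ unique neighbours.}\tag{1}$$

We use one result on random matrices. Let $\zeta>0$ solve $\zeta(1-e^{-\zeta})=d(1-e^{-\zeta}-\zeta e^{-\zeta})$, and put $c_d=\zeta/\big(d(1-e^{-\zeta})^{d-1}\big)$. Then $c_d<1$, and for example $c_5\approx0.9924$. Throughout, "w.h.p." means with probability tending to one as $m\to\infty$.

**Theorem 1.1 (XORSAT threshold [4, Sections 2–3], [5]).** *Fix $d\ge3$. Let the columns of $A$ be independent and uniform among binary vectors with $d$ ones, and let $k/m\to\rho$.*

1. *If $\rho<c_d$, then w.h.p. $A$ has full column rank over $\mathbb F_2$, and hence over $\mathbb R$.*
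2. *If $\rho>c_d$, there is a constant $\gamma>0$ such that w.h.p. some set $K$ of columns, the 2-core, satisfies $|K|\ge|N(K)|+\gamma m$.*

### 1.2 The $q$-level model

A measurement vector depends only on the columns in the support of the code. If the encoder has independent columns and the support is independent of it, we may discard the other columns, however many there are.

**Definition 1.2 ($q$-level model).** Fix $d\ge5$ and $\rho,\beta\in(0,\infty)$. Let $m\to\infty$ with $k/m\to\rho$, and let the integer $q$ satisfy
$$\ln q=(\beta+o(1))\,L\ln m,\qquad L=\frac{\ln m}{\ln\ln m}.$$

- $A\in\{0,1\}^{m\times k}$ has independent columns, each uniform among binary vectors with $d$ ones.
- $x\in\mathbb R^k$ is independent of $A$ and has independent entries, none of which takes any one value with probability above $1/q$.

The decoder receives $y=Ax$ and the parameters. The model is *uniform* if each $x_l$ is uniform on $\{1,\dots,q\}$.

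As in [1], the order of the columns cannot be observed. To *recover the values* is to output the multiset $\{x_1,\dots,x_k\}$. To *recover the encoder* is to output the multiset of columns of $A$.

### 1.3 Summary of contributions

**Theorem 1.3.** *Consider the $q$-level model and put $\beta_d=(d-2)/(d-1)^2<1/4$.*

1. ***Recovery of both factors:** if $\rho<c_d$ and $\beta>1/4$, there is a decoder which w.h.p. returns $(A,x)$ up to a common permutation.*
2. ***Recovery of the values:** if $\rho<c_d$ and $\beta>\beta_d$, there is a decoder which w.h.p. recovers the values.*
3. ***Efficiency:** there is a constant $\delta=\delta(d)>0$ such that, for $\rho<\delta$, Algorithm 1 achieves Statements 1 and 2 with $m^{O(L)}=q^{O(1)}$ arithmetic operations.*
4. ***Sharpness:** in the uniform model, every decoder has success probability $o(1)$ at each of the following tasks:*
   - *(a) recovering the encoder when $\beta<1/4$, even if given the values;*
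   - *(b) recovering the values when $\beta<\beta_d$;*
   - *(c) recovering the values when $\rho>c_d$, even if given $A$.*

We add some comments on the theorem.

- **The code separates from the encoder:** for $\beta_d<\beta<1/4$ the values are recoverable and the encoder is not. The ratio of the two thresholds grows like $d/4$.
- **Blindness costs precision but no measurements:** the bound $\rho<c_d$ also limits a decoder which knows the encoder and the support. For $d=5$, taking $m=1.008k$ suffices.
- **Dissociation is not needed:** in the uniform model $x$ has polylogarithmically many bits per entry, so for large $m$ it is never dissociated and the guarantees of [1] do not apply.
- **Scope of the algorithm:** outside an event of probability $o(1)$, Algorithm 1 succeeds whenever $A$ is a $(k,\epsilon,d)$-expander with $\epsilon\le1/4$, that is, whenever $|N(K)|>(1-\epsilon)d|K|$ for all nonempty $K$. For $\rho$ between $\delta$ and $c_d$ our proof uses exhaustive search.

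### 1.4 Related work

The closest work is [1], which recovers all columns of a bounded row weight encoder from many dissociated codes and gives no bound in terms of precision. Our peeling rules extend the equality tests of [1, 3] and of verification decoding [12]. Bit precision with a known encoder is studied in [10].

With a dense matrix and modular arithmetic, recovering $(A,x)$ from $Ax$ is the hidden subset sum problem of Nguyen and Stern [6]. The algorithms of [6, 7, 8] use moduli of bit length polynomial in $k$, and find the matrix before the values. Decoding one row against a known list of values is a planted $r$-SUM problem, as in [9]. One can also view $y$ as the weighted degree sequence of a random hypergraph. Sharp thresholds for recovering a hypergraph from its pairwise projection are given in [11]. We know of no earlier precision threshold for the present problem, nor of a separation between the two recovery tasks.

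Three of our tools have precedents. Lemma 3.1 is in the spirit of the pinning argument of [14], and Lemma 3.2 uses expander pruning as in [13]. Lemma 3.4 resembles the fact that shuffled additive shares in a finite group reveal only their total [15]. We need a version over the integers, which we prove by an entropy argument.

## 2 The Pool Peeling Decoder (PPD)

### 2.1 Overview of the algorithm

PPD keeps a set $C$ of recovered values and marks each row as open or closed. A closed row $j$ carries a set $\hat R_j\subseteq C$, its decoded contents. The *pool* consists of the values in $C$ that belong to fewer than $d$ of the sets $\hat R_j$. Closing rows shrinks the pool, which makes it safe to search for longer sums.

For an open row $j$ and a subset $T$ of the pool, the *residual* is $y_j-\sum_{v\in T}v$. Call a number *new* if it is not in $C\cup\{0\}$. There are three rules.

- **ROW$(t)$.** If an open row $j$ has residual zero for some $T$ with $|T|\le tL$, close it with $\hat R_j=T$.
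- **TRIPLE$(t)$.** Suppose three distinct open rows have the same new residual, for sets $T_1,T_2,T_3$ of total size at most $tL$ with $T_1\cap T_2\cap T_3=\emptyset$. Add this residual to $C$.
- **VALUE$(t)$.** Suppose $p$ distinct open rows, with $2\le p\le d$, have the same new residual, for pairwise disjoint sets $T_1,\dots,T_p$ of total size at most $(p-1)tL$. Add this residual to $C$.

### 2.2 Parameters and detailed summary

Set $t_*=1$ to recover both factors, and $t_*=1/(d-1)$ to recover only the values. The hypotheses on $\beta$ in Statements 1 and 2 then both read
$$\beta>\max_{0\le t\le t_*}t(1-t).$$
Choose $\tau>0$ smaller than the gap in this inequality. Put $t_i=i\tau$, and let $I$ be the first index with $t_I>t_*$. Then $t_i(1-t_{i-1})<\beta$ for $1\le i\le I$, so we can fix $\eta\in(0,1)$ with
$$t_i(1-t_{i-1}+\eta)<\beta\quad(1\le i\le I),\qquad t_I>(1+\eta)t_*.\tag{2}$$

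> **Algorithm 1: PPD$(y,C_0)$**
>
> 1. Set $C\leftarrow C_0$ and mark every row open.
> 2. *Stage 0:* apply TRIPLE$(\tau)$ and ROW$(\tau)$ until neither applies.
> 3. *Stage $i=1,\dots,I$:* apply VALUE$(t_i)$ and ROW$(t_i)$ until neither applies.
> 4. Return $C$ and the sets $\hat R_j$.

Ties are broken in a fixed way. The seed set $C_0$ is empty when PPD is used as a decoder. Nonempty seeds will serve to prove uniqueness up to $c_d$.

### 2.3 Accuracy of PPD

Two columns are *adjacent* if they share a row. A connected set $K$ of columns satisfies $|N(K)|\le(d-1)|K|+1$, and we call it a *tree* if equality holds. It can be grown from any connected subset one column at a time, each column adding at most $d-1$ rows. Hence every connected subset of a tree is a tree.

The *load* of $K$ is $w(K)=\sum_{j\in N(K)}|R_j|$. Put $\kappa=\tau/(2d)$ and $u_0=\lceil2/\kappa\rceil$. For $0\le i<I$, let $P_i$ be the union of all connected sets $K$ with $|K|\le u_0+1$ and $w(K)\ge t_iL$. In particular $P_0$ contains every column. For a row $j$ and a set $T$ of columns, put
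$$D(j,T)=\mathbf 1_{R_j}-\mathbf 1_T,\qquad\text{so that}\qquad\langle D(j,T),x\rangle=y_j-\sum_{l\in T}x_l .$$

**Definition 2.1 (Regular pair).** A pair $(A,x)$, where $A$ is binary with $d$ ones per column, is *regular* if the following hold.

- **(A1)** No two columns share three rows.
- **(A2)** Every connected $K$ with $w(K)\ge\kappa L|K|$ has $|K|\le u_0$.
- **(A3)** Every connected $K$ with $|K|\le u_0+2$ has $w(K)\le(1+\eta)L$, and is a tree if $w(K)\ge\kappa L$.
- **(A4)** $|P_i|\le m^{1-t_i+\eta}$ for $0\le i<I$.
- **(X1)** The values of the columns meeting any $d$ rows satisfy no nontrivial linear relation with coefficients in $\{0,\pm1,\pm2\}$. In particular, the $x_l$ are distinct and nonzero.
- **(X2)** For $1\le i\le I$, if $T\subseteq P_{i-1}$, $|T|\le t_iL$ and $\langle D(j,T),x\rangle=0$, then $T=R_j$.
- **(X3)** For $1\le i\le I$ and $2\le p\le d$, take distinct rows $j_1,\dots,j_p$ and sets $T_1,\dots,T_p\subseteq P_{i-1}$ of total size at most $(p-1)t_iL$. If the numbers $\langle D(j_a,T_a),x\rangle$ are all equal, then the vectors $D(j_a,T_a)$ are affinely dependent.

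**Lemma 2.2 (Regularity is typical).** *In the $q$-level model with $\rho<1$ and (2), the pair $(A,x)$ is regular w.h.p.*

**Lemma 2.3 (Accuracy of PPD).** *Let $(A,x)$ be regular and let $C_0$ be a set of entries of $x$. Suppose every set $K$ of columns whose values lie outside $C_0$ has at least $\frac52|K|$ unique neighbours. Then PPD$(Ax,C_0)$ returns $C=\{x_1,\dots,x_k\}$ after $m^{O(L)}$ operations. If $t_*=1$, it also closes every row, with $\hat R_j=\{x_l:l\in R_j\}$.*

Both lemmas are proved in Appendix A.

## 3 Theoretical guarantees under the $q$-level model

### 3.1 Seeding the decoder up to the XORSAT threshold

Close to $c_d$, large sets of columns have no unique neighbours, so we cannot apply Lemma 2.3 with an empty seed. We show instead that any two factorisations of $y$ already share most of their values.

**Lemma 3.1 (Expansion and robust injectivity).** *There is a constant $\delta=\delta(d)\in(0,c_d)$ such that, for each $\rho<c_d$ and some constant $\sigma>0$, w.h.p. the following hold.*

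- ***(E1)** $|N(K)|\ge(d-\frac54)|K|$ whenever $|K|\le\delta m$.*
- ***(E2)** $A$ has full column rank, and $\|Av\|_0\le\sigma m$ implies $\|v\|_0\le\delta m/2$.*

**Lemma 3.2 (Factorisations share most values).** *Let $\rho<c_d$. W.h.p., for every $m\times k$ binary matrix $B$ with $d$ ones per column and every $z$ with $Bz=y$, at least $k-\delta m$ entries of $x$ occur among the entries of $z$.*

These lemmas are proved in Appendix B.

### 3.2 Hiding information in heavy rows

Let $M$ be the set of the first $\lfloor m/2\rfloor$ rows. Call a column *mobile* if it has exactly one row in $M$, and let $b_j$ count the mobile columns in row $j\in M$. Let $\mathcal F$ record the non-mobile columns, the part of each mobile column outside $M$, and all the $b_j$. Given $\mathcal F$, the mobile columns are assigned to the rows of $M$ uniformly at random subject to the counts $b_j$.

**Lemma 3.3 (Supply of heavy rows).** *Fix $0<t<1$ and $0<t'<1/d$. W.h.p. there are at least $m^{1-t-o(1)}$ rows with $b_j=\lfloor tL\rfloor$. W.h.p. there are also at least $m^{1-dt'-o(1)}$ pairwise disjoint columns inside $M$, all of whose rows have $b_j=\lfloor t'L\rfloor$.*

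The next lemma says that many heavy rows act as a reservoir: their sums do little to distinguish the values inside them from a few values held outside. Entropies are measured in nats.

**Lemma 3.4 (Reservoir lemma).** *Let $r=\lfloor tL\rfloor$ and $h=m^{1-t+o(1)}$, where $t\in(0,1)$ and $t(1-t)>\beta$. Let the entries of an $h\times r$ array $W$, together with $V_1,V_2,\dots$, be independent and uniform on $\{1,\dots,q\}$. Let $Y$ be the vector of row sums of $W$, and let $\Pi_n$ be the multiset consisting of the entries of $W$ and $V_1,\dots,V_n$. For $n=O(L)$:*

1. *if $s\le n$ and $(hr+n)^s\le q$, then $H(V_1,\dots,V_s\mid V_1+\dots+V_s,\ \Pi_n)=O(\ln m)$;*
2. *if $n\ge r$, then $H(V_1,\dots,V_n\mid Y,\Pi_n)\ge(n-r)\ln h-o(L\ln m)$.*

These lemmas are proved in Appendix C.

### 3.3 Proof of Theorem 1.3

**Statements 1 and 2.** Call a pair $(B,z)$ *admissible* if it is regular, $Bz=y$, and $B$ has full column rank and satisfies (E1). Since $B$ determines $z$, there are finitely many admissible pairs. The decoder returns any one of them. By Lemmas 2.2 and 3.1, w.h.p. $(A,x)$ is admissible.

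Let $(B,z)$ be admissible, and let $C_0$ be the set of values common to $x$ and $z$. Both vectors have distinct entries. By Lemma 3.2, w.h.p. $C_0$ therefore omits at most $\delta m$ entries of each, whichever pair was chosen. By (E1) and (1), in either matrix a set $K$ of omitted columns has at least $(d-\frac52)|K|\ge\frac52|K|$ unique neighbours.

Lemma 2.3 thus applies to both pairs, with the same input $(y,C_0)$. The single output of PPD is then the set of values of $x$ and also that of $z$. When $t_*=1$ the output also lists the values in every row, so the two pairs agree up to permutation.

**Statement 3.** If $\rho<\delta$, then (E1) covers all sets of columns, so Lemma 2.3 applies with $C_0=\emptyset$. By (1), it also applies whenever the pair is regular and $A$ is a $(k,\epsilon,d)$-expander with $\epsilon\le1/4$.

**Statement 4(a).** Apply Lemma 3.3 with $t=1/2$, and use $\mathcal F$ to select $h=m^{1/2-o(1)}$ rows with $b_j=r=\lfloor L/2\rfloor$. Reveal $x$, and everything about $A$ except how the $hr$ mobile columns in these rows are distributed among them. The number of equally likely assignments is
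$$\frac{(hr)!}{(r!)^h}\ge(h/e)^{hr}=\exp\big((\tfrac14-o(1))\,hL\ln m\big).$$
W.h.p. the mobile columns have distinct parts outside $M$, since two given columns share three rows with probability $O(m^{-3})$. Different assignments then give different multisets of columns.

Given what was revealed, $y$ takes at most $(rq)^h=\exp((\beta+o(1))hL\ln m)$ values. The success probability is at most the ratio of these two counts, which tends to zero for $\beta<1/4$.

**Statement 4(b).** Since $\beta<\beta_d$, we can choose $t\in(0,1/(d-1))$ with
$$\beta<t(1-t)<\frac{d}{d-1}\,\beta .$$
Put $t'=(d-1)t/d$, so that $dt'<1$ and $t'(1-t)<\beta$. Let $r=\lfloor tL\rfloor$ and $r'=\lfloor t'L\rfloor$. Fix an integer $g$ with
$$g(d-1)\big(t(1-t)-\beta\big)-t(1-t)\ge1.\tag{3}$$

By Lemma 3.3, w.h.p. we can use $\mathcal F$ to select $\lceil\ln m\rceil$ *gadgets* on disjoint sets of rows. Each gadget consists of:

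- $h=m^{1-t-o(1)}$ reservoir rows, with $b_j=r$;
- $g$ disjoint *special* columns inside $M$, together with their $gd$ rows, which have $b_j=r'$.

Reveal everything about $A$ except how the mobile columns of each gadget are distributed among its rows. Reveal also the values of all non-special columns. The entries of $y$ outside the gadgets are now known, and the gadgets are independent of one another.

Consider one gadget, with special values $\xi=(\xi_1,\dots,\xi_g)$. Give each row $b_j$ ordered slots, filled by its mobile columns in random order. The values in the slots are independent and uniform. Call those in the reservoir rows $W$, and those in the special rows $V=(V_1,\dots,V_n)$, where $n=gdr'$.

The revealed values of these mobile columns are the multiset $\Pi_n$ in a uniformly random order. After known terms are subtracted, the decoder's information about the gadget therefore amounts to
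$$Z=(Y,\Pi_n)\qquad\text{and}\qquad G=(\xi_a+S_{a,i})_{a\le g,\ i\le d},$$
where $S_{a,i}$ is the sum of the $r'$ slots in the $i$th row of the $a$th special column.

Since $t'(1-t)<\beta$, part 1 of Lemma 3.4 applies to each of these $gd$ blocks of slots. It gives $H(V\mid S,Z)=O(\ln m)$. Part 2 then gives
$$H(S\mid Z)\ge(n-r)\ln h-o(L\ln m).$$
The vector $\xi$ is independent of $(S,Z)$, and $G$ takes at most $((r'+1)q)^{gd}$ values. Hence
$$
\begin{aligned}
H(\xi\mid G,Z)&=H(\xi)+H(S\mid Z)-H(G\mid Z)\\
&\ge\big[g\beta+(gdt'-t)(1-t)-gd\beta-o(1)\big]L\ln m\\
&\ge(1-o(1))L\ln m,
\end{aligned}
$$
where the last line uses $dt'=(d-1)t$ and (3).

Now take any list of $k$ numbers computed from $(G,Z)$, and let $\theta$ be the probability that it misses some $\xi_a$. Fano's argument gives
$$H(\xi\mid G,Z)\le\ln2+g\ln k+\theta g\ln q .$$
It follows that $\theta\ge1/(2g\beta)$ for large $m$.

A successful decoder outputs a list of $k$ numbers containing the special values of every gadget. Given all the data, the special values of different gadgets are independent. The conditional success probability is thus at most the product, over the gadgets, of the largest posterior probability that one list covers that gadget. These factors are independent, and each has mean at most $1-1/(2g\beta)$. The success probability is therefore at most $(1-1/(2g\beta))^{\ln m}+o(1)=o(1)$.

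**Statement 4(c).** Take $K$ as in Theorem 1.1, and reveal $A$ and the values outside $K$. There are $q^{|K|}$ equally likely vectors $x_K$, while $y$ takes at most $(kq)^{|N(K)|}$ values. A guessed multiset is correct for at most $k!$ vectors $x_K$. The success probability is at most $k!\,k^mq^{-\gamma m}+o(1)$, which tends to zero because $\ln q/\ln m\to\infty$. ∎

## 4 Concluding remarks and potential extensions

We have determined the precision at which one measurement vector reveals its encoder, and the strictly lower precision at which it reveals its values. The results are asymptotic, and since $L$ grows very slowly we do not expect the constants to be visible at practical sizes. The following questions remain open.

- **Running time:** we do not know a quasi-polynomial decoder at the threshold precision for all $\rho<c_d$. Nor do we know a polynomial time decoder at this precision for any $\rho$.
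- **Noise:** our measurements are exact sums of finite precision values. It is natural to ask whether additive noise of relative size $1/q$ gives the same two constants.
- **Smaller degree:** the proofs use $d\ge5$. For $d=3$ there is a real obstruction. With probability bounded away from zero, two columns $a$ and $c$ share two rows, and a column $b$ disjoint from $a$ meets the third row of $c$. Then $a+b-c$ can replace $b$ in a second factorisation. We have not settled $d=4$.

## Appendix A: Regularity and accuracy of PPD

We repeatedly use the following fact:
$$s\text{ fixed, linearly independent linear equations in }x\text{ hold with probability at most }q^{-s}.\tag{4}$$
To see this, choose $s$ pivot coordinates and condition on the others.

### Proof of Lemma 2.2

The expected number of pairs violating (A1) is $O(k^2/m^3)=o(1)$.

Two columns are adjacent with probability at most $d^2/m$. Summing over spanning trees of the adjacency graph, the expected number of connected sets of $u$ columns is at most
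$$\binom ku u^{u-2}(d^2/m)^{u-1}\le m(ed^2)^u.$$
A connected set that is not a tree lies within $(d-1)u$ rows. For fixed $u$, the expected number of such sets is $O(k^um^{(d-1)u}m^{-du})=O(1)$.

Condition on the columns of a set $K$ of size $u$. Each other column independently meets $N(K)$ in a hypergeometric number $Q$ of rows, and $\mathbb E L^Q\le(1+Ldu/m)^d$. The columns of $K$ contribute $du$ to its load. Markov's inequality and $k\le m$ give
$$\mathbb P\big(w(K)\ge tL\mid\text{the columns of }K\big)\le L^{du}e^{d^2uL}L^{-tL}.$$
Now $L^L=m^{1-o(1)}$ and $e^L=m^{o(1)}$. So the expected number of connected sets of size $u$ and load at least $tL$ is at most
$$m^{1-t+(u+t)o(1)},$$
where the $o(1)$ is uniform in $u$ and $t$. For fixed $u$ and $t$, the expected number of these that are not trees is at most $m^{-t+o(1)}$.

Taking $t=\kappa u$ and summing over $u>u_0$ gives (A2). Taking $t=1+\eta$, and then $t=\kappa$ for non-trees, gives (A3). Taking $t=t_i$ gives (A4) by Markov's inequality.

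Now fix $A$ satisfying (A1)–(A4). By (A3) each row contains at most $2L$ ones. By (4), (X1) fails with probability at most $m^d5^{2dL}/q=o(1)$, and (X2) fails at level $i$ with probability at most
$$m\,(|P_{i-1}|+1)^{t_iL}/q .$$
If $p$ vectors are affinely independent, equality of their inner products with $x$ imposes $p-1$ independent equations. So (X3) fails, for given $i$ and $p$, with probability at most
$$m^d\Big((d|P_{i-1}|+1)^{t_iL}/q\Big)^{p-1}.$$
By (A4) and (2), the last two bounds are $\exp(-\Omega(L\ln m))$. ∎

### Proof of Lemma 2.3

We maintain the invariant that $C$ consists of entries of $x$, and that $\hat R_j=\{x_l:l\in R_j\}$ for every closed row. The entries of $x$ are distinct, so we identify them with their columns.

Let $U$ be the set of columns not yet in $C$. Under the invariant, every row meeting $U$ is open, and the pool consists of the columns outside $U$ that meet an open row. A *private row* of $l\in U$ is a row that meets $U$ only in $l$. Let $\pi_l$ be the number of these. For a connected component $K$ of $U$, the sum $\sum_{l\in K}\pi_l$ is the number of unique neighbours of $K$.

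**Step 1: Stage 0 makes no errors.** ROW$(\tau)$ is correct by (X2) with $i=1$.

Suppose TRIPLE$(\tau)$ applies. By (X3) with $i=1$ and $p=2$, the three vectors $D(j_a,T_a)$ equal a single vector $D$. A negative coordinate of $D$ would lie in all three sets $T_a$, so there is none. A positive coordinate is a column meeting all three rows, and by (A1) there is at most one such column. The nonzero residual $\langle D,x\rangle$ is therefore an entry of $x$.

**Step 2: the state after Stage 0.** Let $K$ be a component of $U$. Since $\sum_{l\in K}\pi_l\ge\frac52|K|$ and $\pi_l\le d$, at least $|K|/(2d)$ of its columns have three or more private rows.

Take such a column $l$ and three of its private rows. The sets $R_j\setminus\{l\}$ lie in the pool and give the new residual $x_l$. By (A1) they have empty common intersection. As TRIPLE no longer applies, their total size exceeds $\tau L$. Hence $w(K)\ge\kappa L|K|$. By (A2) and (A3),
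$$\text{every component of }U\text{ is a tree with at most }u_0\text{ columns.}\tag{5}$$

We claim also that
$$\text{if two columns share two rows, then both of those rows are closed.}\tag{6}$$
Suppose $l$ and $l'$ share two rows, one of which is an open row $j$. The set $\{l,l'\}$ is not a tree, so (A3) gives $|R_j|<\kappa L\le\tau L$. As ROW no longer applies, $R_j$ must meet some component $K$ of $U$. Then $K\cup\{l,l'\}$ is connected, has at most $u_0+2$ columns and has load at least $\kappa L$. By (A3) it is a tree, and so its connected subset $\{l,l'\}$ is a tree. This is a contradiction.

Properties (5) and (6) persist as $U$ shrinks and further rows close.

**Step 3: Stage $i$ makes no errors.** Assume that, at the start of Stage $i$, every column meeting an open row lies in $P_{i-1}$. This is trivial for $i=1$. Then ROW$(t_i)$ is correct by (X2).

Suppose VALUE$(t_i)$ applies, and write $D_a=D(j_a,T_a)$. By (X3), there is $\lambda\ne0$ with $\sum_a\lambda_a=0$ and $\sum_a\lambda_aD_a=0$. If $\lambda_a\neq0$ and $l\in T_a$, then disjointness of the sets shows that coordinate $l$ of this relation reads
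$$\sum_b\lambda_bA_{j_b,l}=\lambda_a\ne0.$$
Thus every column in $T_a$ meets one of the $p$ rows.

At least two coefficients are nonzero, say $\lambda_a$ and $\lambda_b$. The vector $D_a-D_b$ is supported on columns meeting the $p$ rows, has entries in $\{0,\pm1,\pm2\}$, and is orthogonal to $x$. By (X1), $D_a=D_b$. This vector has no negative coordinate, because $T_a\cap T_b=\emptyset$. Its positive coordinates lie in $R_{j_a}\cap R_{j_b}$, which has at most one element by (6). The nonzero residual is again an entry of $x$.

**Step 4: the state after Stage $i$.** Since ROW no longer applies,
$$\text{every open row that misses }U\text{ has }|R_j|>t_iL.\tag{7}$$

For $l\in U$, the sets $R_j\setminus\{l\}$ over its private rows are pairwise disjoint by (6). Since VALUE no longer applies, their total size is at least $(\pi_l-1)t_iL$. This bound is trivial when $\pi_l\le1$. For a component $K$, (5) and (1) give
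$$\sum_{l\in K}(\pi_l-1)\ge(d-3)|K|+2\ge d-1.$$
Therefore
$$w(K)\ge(d-1)t_iL\quad\text{for every component }K\text{ of }U.\tag{8}$$

Let $i<I$, and let $l$ meet an open row $j$. If $j$ misses $U$, then $w(\{l\})>t_iL$ by (7). Otherwise $j$ meets a component $K$, and $K\cup\{l\}$ is a connected set of at most $u_0+1$ columns with load at least $t_iL$. In both cases $l\in P_i$, which is the assumption needed for the next stage.

For $i=I$, (8) and (2) would give $w(K)>(1+\eta)L$, contrary to (A3). Hence $U=\emptyset$. If $t_*=1$, then (7), (2) and (A3) likewise exclude any open row.

Finally, rules are applied at most $k+m$ times, and each search covers $m^{O(L)}$ candidates. ∎

## Appendix B: Supporting lemmas for the upper bounds

### Proof of Lemma 3.1

Reveal the $du$ ones of a fixed set of $u$ columns in turn. Each repeats an earlier row with conditional probability at most $du/(m-d)$. A violation of (E1) requires more than $5u/4$ repeats. For small $\delta$, the failure probability is therefore at most
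$$\sum_{1\le u\le\delta m}\Big(\frac{em}u\Big)^u2^{du}\Big(\frac{du}{m-d}\Big)^{5u/4}\le\sum_{1\le u\le\delta m}\big(C_d(u/m)^{1/4}\big)^u,$$
where $C_d$ depends only on $d$. This is $o(1)$ once $C_d\delta^{1/4}\le1/2$.

For (E2), fix $\rho'\in(\rho,c_d)$ and put $\alpha=(\rho'-\rho)/2$. Generate $A$ from a random matrix $A^+$ with $\lfloor\rho'm\rfloor$ columns by deleting uniformly chosen columns one at a time. For large $m$ there are at least $\alpha m$ deletions. By Theorem 1.1, w.h.p. $A^+$ has full column rank. Fix such an $A^+$.

Fix a set $J$ of $\lfloor\sigma m\rfloor$ rows. Consider the space of vectors $v$ that vanish on the columns deleted so far and satisfy $\operatorname{supp}(A^+v)\subseteq J$. Initially its dimension is at most $\sigma m$. While it contains a vector with more than $\delta m/2$ nonzeros, each deletion lowers its dimension with conditional probability at least $\delta/2$.

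For $\sigma\le\alpha\delta/4$, such a vector therefore survives all deletions with probability at most
$$\mathbb P\big(\operatorname{Bin}(\lceil\alpha m\rceil,\delta/2)\le\sigma m\big)\le e^{-\alpha\delta m/16}.$$
The exponent does not depend on $\sigma$. For small enough $\sigma$, a union bound over the $\binom m{\lfloor\sigma m\rfloor}$ sets $J$ completes the proof. ∎

### Proof of Lemma 3.2

Assume that (E1) and (E2) hold and that $x$ has no zero entry, all of which is true w.h.p. Put
$$s(B)=\dim(\operatorname{col}A+\operatorname{col}B)-\dim\operatorname{col}B.$$
Given $A$, (4) shows that $\mathbb P(Ax\in\operatorname{col}B)\le q^{-s(B)}$. There are at most $m^{dk}$ matrices $B$, and $m^{dk}q^{-m/\sqrt L}\to0$. So w.h.p. every factorisation $y=Bz$ has $s(B)\le m/\sqrt L$. Fix such a factorisation.

Since $\dim\operatorname{col}B\le k=\dim\operatorname{col}A$, the sum of the two spaces is spanned by $\operatorname{col}A$ and at most $s(B)$ columns of $B$. Let $J_0$ be the set of rows met by those columns, so that $|J_0|=o(m)$. Outside $J_0$, every column of $B$ is a linear combination of columns of $A$.

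Let $K_0$ be a largest set of columns of $A$ satisfying
$$|K_0|\le\delta m,\qquad|N(K_0)\setminus J_0|\le(d-\tfrac32)|K_0|.$$
The empty set qualifies, so $K_0$ exists. By (E1), $|K_0|\le4|J_0|=o(m)$. Put $J_1=J_0\cup N(K_0)$, which also has size $o(m)$. By maximality, every nonempty $K$ disjoint from $K_0$ with $|K|\le\delta m/2$ satisfies
$$|N(K)\setminus J_1|>(d-\tfrac32)|K|.\tag{9}$$

Form $A'$ from $A$ by deleting the rows $J_1$ and the columns $K_0$. Form $B'$ from $B$ by deleting the rows $J_1$. Every column of $B'$ lies in $\operatorname{col}A'$.

Suppose $v\neq0$ and $\|A'v\|_0\le d$, and let $K=\operatorname{supp}v$. Extending $v$ by zeros gives $\|Av\|_0\le|J_1|+d\le\sigma m$, so $|K|\le\delta m/2$ by (E2). By (9) and the count used for (1), more than $(d-3)|K|$ rows of $A'$ meet $K$ exactly once. Thus $A'v\ne0$, which shows that $A'$ is injective. Moreover $(d-3)|K|<d$, so $|K|\le2$.

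Suppose in addition that $A'v$ is binary and $|K|=2$. By (9) the two columns cover more than $d$ rows, so each has a row that the other misses. Both coefficients of $v$ then equal one, which gives $\|A'v\|_0>d$, a contradiction. Consequently every column of $B'$ is either zero or a column of $A'$.

Compare the two expressions for $y$ outside $J_1$. By injectivity, for each $l\notin K_0$ the value $x_l$ is the sum of the $z_b$ over those $b$ with $B'_b=A'_l$. Each such sum is nonempty, as $x_l\ne0$. Since $B$ has only $k$ columns, at most $|K_0|$ of the sums have two or more terms. So at least $k-2|K_0|\ge k-\delta m$ entries of $x$ are entries of $z$. ∎

## Appendix C: Supporting lemmas for the lower bounds

### Proof of Lemma 3.3

W.h.p. there are $\Theta(m)$ mobile columns. W.h.p. there is also a family of $\Theta(m)$ pairwise disjoint columns inside $M$. Indeed, in a greedy scan each column can be added to the family with probability bounded below, until half of $M$ is covered.

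Condition on the non-mobile columns. The $b_j$ are then distributed as independent Poisson variables of mean $\Theta(1)$, conditioned on their sum being equal to its mean. This event has probability $\Omega(m^{-1/2})$.

By Stirling's formula, such a Poisson variable equals $\lfloor tL\rfloor$ with probability $m^{-t+o(1)}$. For independent Poisson variables, the number of rows with $b_j=\lfloor tL\rfloor$ is therefore binomial with mean $m^{1-t+o(1)}$. Likewise, the number of suitable columns in the disjoint family is binomial with mean $m^{1-dt'+o(1)}$. By Chernoff's bound, each count is at least half its mean except with probability $\exp(-m^{\Omega(1)})$. This remains $o(1)$ after conditioning on the sum. ∎

### Proof of Lemma 3.4

**Part 1.** Count the ordered $s$-tuples of distinct positions, among the $hr+n$ variables, whose values sum to $V_1+\dots+V_s$. This count is a function of $\Pi_n$ and the sum, and it bounds the number of possible values of $(V_1,\dots,V_s)$.

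Exactly $s!$ tuples use the true set of positions. By (4), any other tuple matches with probability at most $1/q$. The expected count is thus at most $s!+1$. By Jensen's inequality, the conditional entropy is at most $\ln(s!+1)=O(L\ln L)=O(\ln m)$.

**Part 2.** Put $E(n)=H(V_1,\dots,V_n\mid Y,\Pi_n)$. Given $V_n$, the multisets $\Pi_n$ and $\Pi_{n-1}$ determine each other, and $V_n$ is independent of the remaining variables. The chain rule and symmetry give
$$e(n):=E(n)-E(n-1)=H(V_1\mid Y,\Pi_n).$$
These increments are nondecreasing, because
$$e(n+1)\ge H(V_1\mid Y,\Pi_{n+1},V_{n+1})=e(n).$$
We bound $e(r)$ by estimating $E$ at two points.

First, regard $(V_1,\dots,V_r)$ as an additional row of $W$. The enlarged array has $\nu=(h+1)r\le q$ entries. Its row sums take at most $(rq)^{h+1}$ values, and its multiset takes at most $\binom{q+\nu-1}{\nu}\le(2eq/\nu)^\nu$ values. Its entropy given both is therefore at least
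$$\nu\ln(\nu/2e)-(h+1)\ln(rq).$$
The $h+1$ rows are exchangeable, so by subadditivity the last row carries at least a $1/(h+1)$ share of this entropy. Removing the last row sum from the conditioning cannot lower its entropy. Hence
$$E(r)\ge r\ln h-\ln q-O(\ln m).$$

Second, let $s=\lfloor\ln q/\ln\nu\rfloor=(\beta/(1-t)+o(1))L$. Since $\beta<t(1-t)$, the difference $r-s$ is positive and of order $L$. The pair $(Y,\Pi_s)$ determines $V_1+\dots+V_s$, and $(hr+s)^s\le\nu^s\le q$. Part 1 therefore gives $E(s)=O(\ln m)$.

Combining the two estimates with $s\ln h=(1+o(1))\ln q$, we obtain
$$(r-s)\,e(r)\ge E(r)-E(s)\ge(r-s)\ln h-o(L\ln m).$$
Thus $e(r)\ge\ln h-o(\ln m)$. For $r\le n=O(L)$, monotonicity of the increments gives
$$E(n)\ge(n-r)\,e(r)\ge(n-r)\ln h-o(L\ln m).\qquad∎$$
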